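# Sharp Generalization Bounds for Deep Recurrent Networks Unfolded from Reweighted $\ell_1$-$\ell_1$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reweighted-RNN of Luong, Joukovsky and Deligiannis is a deep unfolding network whose activation function is a proximal operator. This operator has learned thresholds and takes the previous hidden state as a second argument. The existing Rademacher complexity bound accounts for neither feature, and it contains the factor $\sqrt{dT+\log(nh)}$ for $d$ layers, $T$ time steps, $n$ measurements and $h$ hidden units. This paper bounds the complexity of the complete model. For bounded inputs the factor becomes $\sqrt{\log(2ndT)}$, and under the original mean-square assumption one more logarithmic factor appears. We identify the exact growth factor $\rho$ per time step and prove a lower bound that matches up to an absolute constant for large $n$ and $h$. The lower bound also shows that the earlier bound does not hold as stated. For stable networks with $\rho>1$ and $n$ proportional to $h$, the worst-case complexity on $m$ samples is $h^{1-1/p}/\sqrt m$ for large $m$, up to powers of $\log h$, where $p$ solves an explicit equation in the weight norms.

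## I. Introduction

Compressive video sensing and related tasks require the recovery of signals $\mathbf s_t=\mathbf D\mathbf h_t\in\mathbb R^{n_0}$, $t=1,\dots,T$, from measurements $\mathbf x_t=\mathbf A\mathbf s_t\in\mathbb R^n$. The codes $\mathbf h_t\in\mathbb R^h$ are sparse, and each is partly predictable from the previous one. Luong, Joukovsky and Deligiannis [1] express both priors through the problem
$$
\min_{\mathbf h_t}\Big\{\tfrac12\|\mathbf x_t-\mathbf{ADZh}_t\|_2^2+\lambda_1\|\mathbf g\circ\mathbf{Zh}_t\|_1+\lambda_2\|\mathbf g\circ(\mathbf{Zh}_t-\mathbf{Gh}_{t-1})\|_1\Big\},\tag{1}
$$
where $\mathbf Z$ and $\mathbf g$ reweight the code and $\mathbf{Gh}_{t-1}$ serves as side information.

Deep unfolding turns the iterations of a solver into trainable layers. It began with LISTA [2] and was carried over to sequences by Sista-RNN [3] and $\ell_1$-$\ell_1$-RNN [4]. Unfolding a proximal method for (1) yields the reweighted-RNN. The main theorem of [1] bounds its Rademacher complexity, and [5] continues this analysis for a class of unfolded RNNs.

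The proof in [1] peels off one layer at a time, in the manner of Golowich, Rakhlin and Shamir [6]. This costs the square root of the unrolled depth $dT$. The same cost appears in later bounds for networks with order-statistic neurons [7] and with activation shapes chosen per neuron [8]. Covering arguments for unfolded and recurrent networks [9], [10] depend instead on the number of parameters. Moreover, the proof in [1] treats the activation as one fixed function of one variable. In the actual network every unit learns its own thresholds, and the side information gives the past an additional route into every layer.

**Contributions.** This work establishes the following results.

- We bound the complexity of the reweighted-RNN with learned thresholds and learned side information. The bound is free of $h$, and $dT$ is replaced by its logarithm (Theorem III.2).
- We prove that the bound is optimal up to an absolute constant for large $n$ and $h$, for every depth, horizon and choice of positive norm constraints. The growth factor per time step is strictly larger than the one stated in [1] (Theorem III.3).
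- When this growth factor exceeds one but the network is stable, we determine the exact polynomial dependence on the size of the network, uniformly in $T$ (Theorem III.4).

## II. The Deep RNN Unfolded from Reweighted $\ell_1$-$\ell_1$ Minimization

**The activation function.** For thresholds $a,b\ge0$, let
$$
\Phi_{a,b}(u,v)=\arg\min_{z\in\mathbb R}\big\{a|z|+b|z-v|+\tfrac12(z-u)^2\big\}.\tag{2}
$$
We call $u$ the main input and $v$ the side input. On vectors, $\Phi$ acts element-wise.

**The network.** Put $\mathbf h_t^{(0)}=\mathbf h_{t-1}$ and $\mathbf h_t=\mathbf h_t^{(d)}$. The layers are
$$
\mathbf h_t^{(l)}=\Phi_{\mathbf a_l,\mathbf b_l}\big(\mathbf W_l\mathbf h_t^{(l-1)}+\mathbf U_l\mathbf x_t,\ \mathbf G\mathbf h_{t-1}\big),\qquad 1\le l\le d.\tag{3}
$$
In [1] the parameters are tied. With $\mathbf P=\mathbf{AD}$,
$$
\begin{gathered}
\mathbf a_l=\tfrac{\lambda_1}c\mathbf g_l,\qquad \mathbf b_l=\tfrac{\lambda_2}c\mathbf g_l,\qquad \mathbf U_l=\tfrac1c\mathbf Z_l\mathbf P^{\mathrm T},\\
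\mathbf W_1=\mathbf Z_1(\mathbf I-\tfrac1c\mathbf P^{\mathrm T}\mathbf P)\mathbf G,\qquad \mathbf W_l=\mathbf Z_l(\mathbf I-\tfrac1c\mathbf P^{\mathrm T}\mathbf P)\quad(l>1).
\end{gathered}\tag{4}
$$
All our upper and lower bounds hold both with and without (4). As in the analysis of [1], the measurements $\mathbf x_t$ are the inputs.

**Norm constraints.** Let $\|\cdot\|_{q,\infty}$ denote the largest $\ell_q$-norm of a row. We assume
$$
\|\mathbf W_l\|_{1,\infty}\le\alpha_l,\quad\|\mathbf U_l\|_{1,\infty}\le\beta_l,\quad\|\mathbf G\|_{1,\infty}\le\gamma,\quad\|\mathbf h_0\|_\infty\le B_0.\tag{5}
$$
The thresholds are arbitrary nonnegative vectors. Let $\Lambda_l=\prod_{k=l+1}^d\alpha_k$, with $\Lambda_d=1$, and define
$$
\Gamma=\sum_{l=1}^d\beta_l\Lambda_l,\qquad \boldsymbol\kappa=(\kappa_0,\dots,\kappa_d)=(\Lambda_0,\gamma\Lambda_1,\dots,\gamma\Lambda_d),\qquad\rho=\|\boldsymbol\kappa\|_1.\tag{6}
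$$
The entries of $\boldsymbol\kappa$ are the gains of the $d+1$ routes from $\mathbf h_{t-1}$ to $\mathbf h_t$. The state update is $\|\boldsymbol\kappa\|_\infty$-Lipschitz in the $\ell_\infty$-norm (Appendix A). We call the class *stable* if $\|\boldsymbol\kappa\|_\infty<1$.

## III. Generalization Analysis

### A. Rademacher complexity and generalization error

**Notations.** The training set $S$ consists of $m$ i.i.d. labelled sequences, with inputs $\mathbf x_{t,i}$. The matrix $\mathbf X_t$ has columns $\mathbf x_{t,1},\dots,\mathbf x_{t,m}$. We write $L_{\mathcal D}$ and $L_S$ for the true and empirical losses. Logarithms are natural unless a base is shown.

**Rademacher complexity.** The *trace* of a scalar function is the vector in $\mathbb R^m$ of its values on $S$. For a class $\mathcal F$ and uniform signs $\boldsymbol\epsilon\in\{\pm1\}^m$, let
$$
\mathfrak R_S(\mathcal F)=\frac1m\,\mathbb E\sup_z\langle\boldsymbol\epsilon,z\rangle,
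$$
where $z$ ranges over the traces of $\mathcal F$.

**Theorem III.1** ([14, Theorem 26.5]). *If $|\ell|\le\eta$, then with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$
L_{\mathcal D}(f)-L_S(f)\le2\mathfrak R_S(\ell\circ\mathcal F)+4\eta\sqrt{2\log(4/\delta)/m}.\tag{7}
$$

### B. Sharp bounds for reweighted-RNN

Let $\mathcal F_{d,T}$ consist of the functions $\mathbf w^{\mathrm T}\mathbf h_T$ with $\|\mathbf w\|_1\le1$, for all networks (3) that satisfy (5). On the data we assume, for all $t,i$ and some $\chi\ge1$,
$$
\|\mathbf X_t\|_{2,\infty}\le\sqrt m\,B_{\mathbf x},\qquad\|\mathbf x_{t,i}\|_\infty\le\chi B_{\mathbf x}.\tag{8}
$$
The first condition is the one in [1], and it implies the second with $\chi=\sqrt m$. For inputs bounded by $B_{\mathbf x}$ we may take $\chi=1$.

**Theorem III.2** (Generalization error bound). *Assume (8), and let $\omega_s=\sqrt{\log(e\chi)\log(e\chi ds)}$. For an absolute constant $C$,*
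$$
\mathfrak R_S(\mathcal F_{d,T})\le\frac{\Gamma B_{\mathbf x}}{\sqrt m}\sum_{s=1}^T\rho^{s-1}\Big(3\sqrt{\log(2n)}+C\omega_s\Big)+\frac{C\omega_T\,\rho^TB_0}{\sqrt m}.\tag{9}
$$
*If each layer uses a single threshold pair fixed in advance, then*
$$
\mathfrak R_S(\mathcal F_{d,T})\le\Gamma B_{\mathbf x}\sqrt{\frac{\pi\log(2n)}m}\sum_{s=1}^T\rho^{s-1}+\frac{\rho^TB_0}{\sqrt m}.\tag{10}
$$
*Suppose further that $\hat{\mathbf s}_T=\mathbf{Dh}_T$ with $\|\mathbf D\|_{1,\infty}\le1$. Let the loss be bounded by $\eta$ and be an average of losses that are each 1-Lipschitz functions of one entry of $\hat{\mathbf s}_T$. Then, with probability at least $1-\delta$, every such network $f$ satisfies*
$$
L_{\mathcal D}(f)-L_S(f)\le2\mathfrak R_S(\mathcal F_{d,T})+4\eta\sqrt{2\log(4/\delta)/m}.\tag{11}
$$

*Proof.* See Appendix C. ∎

For $\chi=1$ we have $\omega_s\le\sqrt{\log(edT)}$. Under the data assumption of [1] alone, $\omega_s\le\log(emdT)$. When $\rho<1$, the horizon disappears from the bound.

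**Corollary III.2.1.** *If $\rho<1$ and $B_0=0$, then for all $T$ and $h$,*
$$
\mathfrak R_S(\mathcal F_{d,T})\le\frac{\Gamma B_{\mathbf x}}{(1-\rho)\sqrt m}\Big(3\sqrt{\log(2n)}+C\omega_{1/(1-\rho)}\Big).
$$

*Proof.* The function $s\mapsto\omega_s$ is concave on $[1,\infty)$. Apply Jensen's inequality with the weights $(1-\rho)\rho^{s-1}$, $s\ge1$. ∎

The next theorem shows that the dependence of (9) on the norms cannot be improved.

**Theorem III.3** (Matching lower bound). *Fix $d,T$ and positive $\alpha_l,\beta_l,\gamma$, and let $B_0=0$. There is a number $K$, depending only on these parameters, with the following property. Whenever $h\ge n\ge K$ and $m\ge K\log n$, some $S$ satisfying (8) with $\chi=K$ has*
$$
\mathfrak R_S(\mathcal F_{d,T})\ge\frac{\Gamma B_{\mathbf x}}6\sqrt{\frac{\log(2n)}m}\sum_{s=1}^T\rho^{s-1}.\tag{12}
$$

*Proof.* See Appendix D. ∎

Since $\chi$ does not depend on $n$ here, the ratio of (9) to (12) tends to $18$ as $n\to\infty$. The construction uses more units as $T$ grows. At a fixed width, the complexity of a stable class saturates, and we can determine the level.

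**Theorem III.4** (Exact exponent of the width). *Fix $d$ and positive $\alpha_l,\beta_l,\gamma$ with $\|\boldsymbol\kappa\|_\infty<1<\rho$. Let $p\in(1,\infty)$ be the solution of*
$$
\Lambda_0^p+\gamma^p\sum_{l=1}^d\Lambda_l^p=1.
$$
*Let $B_0=0$ and $n\le h$. There is a constant $C$, depending only on $d,\alpha_l,\beta_l,\gamma$, such that the following hold.*

*(i) For all $m$, all $T$ and all $S$ with $\|\mathbf X_t\|_{2,\infty}\le\sqrt mB_{\mathbf x}$,*
$$
\mathfrak R_S(\mathcal F_{d,T})\le CB_{\mathbf x}\,\frac{h^{1-1/p}\log^5(2h)}{\sqrt m}.\tag{13}
$$

*(ii) If $n\ge C$, $T\ge C\log n$ and $m$ is sufficiently large, then some such $S$ has*
$$
\mathfrak R_S(\mathcal F_{d,T})\ge\frac{B_{\mathbf x}}C\,\frac{n^{1-1/p}}{\sqrt m}.\tag{14}
$$
*For $p\le2$, every $m\ge n$ is sufficiently large.*

*Proof.* See Appendix E. ∎

At a fixed sensing rate and a fixed dictionary redundancy, $n$ is proportional to $h$. The two bounds then agree up to the logarithm.

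### C. Comparison with earlier generalization bounds

**Reweighted-RNN.** Theorem III.2 of [1] asserts, with no constraint on $\mathbf G$, that
$$
\mathfrak R_S(\mathcal F_{d,T})\le\sqrt{\frac{2(4dT\log2+\log(nh))}m}\sqrt{\Gamma^2B_{\mathbf x}^2\Big(\sum_{s=1}^T\Lambda_0^{s-1}\Big)^2+\Lambda_0^{2T}B_0^2}.\tag{15}
$$
Consider first $\gamma=0$ with fixed thresholds, so that the activation is a fixed univariate function and $\rho=\Lambda_0$. Then (10) improves (15) for all $d,T$ and all $h\ge n$. This follows from the Cauchy–Schwarz inequality and $\pi\log(2n)+1<8\log2+4\log n$.

With side information, (15) fails even for stable networks. Take $d=1$, $\beta_1=1$, $\alpha_1=\gamma=2/3$ and $B_0=0$. Then $p<2$ and $1-1/p=\log_2(4/3)>0.41$. For $m=n=h$ and $T=\lceil C\log n\rceil$, (15) gives $O(B_{\mathbf x}\sqrt{\log n/m})$, whereas (14) gives at least a constant times $B_{\mathbf x}n^{0.41}/\sqrt m$. Theorem III.3 also shows that some constraint on $\mathbf G$ is necessary.

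The theorem of [1] is stated for general Lipschitz losses of the whole state. No width-free bound holds in that generality. For the loss that returns the coordinate of $\mathbf h_1$ named by the label, take $d=T=1$, a constant input, and each of $h$ labels $m/h$ times. The complexity is then at least $\beta_1B_{\mathbf x}\sqrt{h/(2m)}$. This is why (11) concerns per-pixel losses.

**Norm-based bounds.** For row-wise $\ell_1$ constraints, the bound of [6] grows as the square root of the depth. So does the path-norm bound of Gonon et al. [7]. The latter covers medians, and hence $\Phi$ through (16) below. However, that encoding counts the thresholds in the path norm and uses the main input three times. Nakhleh and Nowak [8] extend the argument of [6] to a one-parameter family of univariate activations, again with the depth under the square root. Shultzman et al. [11] study the effect of soft-thresholding in feed-forward unfolded networks. It is known that a fixed odd activation avoids the depth factor [13], and (10) is the two-input form of that observation. The observation does not give (9), because each layer then involves a supremum over thresholds.

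**Covering bounds.** The bounds of [9], [10] scale at least with the square root of the number of parameters, which is of order $h$ for our class. The exponent in (13) is smaller than one, tends to zero as $\rho$ decreases to one, and is optimal.

## IV. Conclusions

We bounded the Rademacher complexity of the complete reweighted-RNN. Learning the thresholds costs only a logarithm of the unrolled depth, while the side information raises the growth factor from $\Lambda_0$ to $\rho$. For $\rho<1$ the bound is independent of the horizon and the width. For stable classes with $\rho>1$, the optimal exponent of the network size is $1-1/p$.

These are statements about orders of growth, and the constants have not been optimized. We do not know whether the terms $\omega_s$ can be removed. Our lower bounds use inputs with $\chi>1$, so the optimal growth factor under the stronger assumption $\chi=1$ also remains open.

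## Appendix A. Properties of the Proximal Operator

We parameterize the thresholds by $\theta=(\sigma,\zeta)=(a+b,a-b)$, so that $|\zeta|\le\sigma$, and we write $\Phi_\theta$.

**Proposition A.1.** *We have*
$$
\Phi_\theta(u,v)=\operatorname{med}\big\{u-\sigma,\ u+\sigma,\ \operatorname{med}\{0,\,v,\,u-\zeta\operatorname{sign}v\}\big\},\tag{16}
$$
*and the following properties hold.*

1. *$\Phi_\theta$ is odd in $(u,v)$ and positively homogeneous in $(\theta,u,v)$.*
2. *$|\Phi_\theta(u,v)-\Phi_{\theta'}(u',v')|\le\max\{|u-u'|,|v-v'|\}+\|\theta-\theta'\|_\infty$.*
3. *If $|u|+|v|\le M$, clipping $\sigma$ and $\zeta$ to $[-M,M]$ does not change $\Phi_\theta(u,v)$.*
4. *$\Phi_\theta(\cdot,0)$ is soft-thresholding at level $\sigma$, and $\Phi_\theta(0,\cdot)$ is clipping at level $(-\zeta)_+$.*

*Proof.* Property 1 follows from (2). For $v\ge0$, the penalty in (2) has slopes $-\sigma,\zeta,\sigma$ on $(-\infty,0)$, $(0,v)$, $(v,\infty)$. The minimizer is therefore $\min\{0,u+\sigma\}$ for $u\le\zeta$, then $u-\zeta$ for $\zeta<u<v+\zeta$, and $\max\{v,u-\sigma\}$ for $u\ge v+\zeta$. This agrees with (16). Oddness gives the case $v<0$.

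A median is 1-Lipschitz in the $\ell_\infty$-norm. This proves the Lipschitz bound in $\theta$, and also the bound in $(u,v)$ on each of the half-planes $v\ge0$ and $v\le0$. Splitting a segment where it crosses $v=0$ gives property 2.

If $|\zeta|\ge M$, the inner median is the same endpoint, $0$ or $v$, before and after clipping. If $\sigma\ge M$, the outer median returns the inner one. This proves property 3. Property 4 follows by substitution. ∎

We will propagate errors through one time step with the following fact. Let $1\le q\le\infty$. Suppose that nonnegative numbers satisfy $\eta_0=e_0$ and $\eta_l\le\|(\alpha_l\eta_{l-1},\gamma e_l)\|_q+f_l$ for $1\le l\le d$. Induction and the triangle inequality give
$$
\eta_d\le\|(\kappa_0e_0,\dots,\kappa_de_d)\|_q+\sum_{l=1}^d\Lambda_lf_l.\tag{17}
$$
By property 2, this applies to differences of traces measured in any weighted $\ell_q$-norm. With $q=\infty$ and a single sample, it gives the Lipschitz constant stated in Section II.

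## Appendix B. Supports for the Complexity Calculus

Throughout, $\xi$ is a standard Gaussian vector and $J(\mathcal K)=\mathbb E\sup_{z\in\mathcal K}\langle\xi,z\rangle$. We write $\mathcal N(\mathcal K,\varepsilon)$ for the Euclidean covering number.

**Standard inequalities.** The constants $C$ in this list are absolute.

(i) We have $\mathbb E\sup_{\mathcal K}\langle\boldsymbol\epsilon,z\rangle\le\sqrt{\pi/2}\,J(\mathcal K)$. The symmetric convex hull of $N$ vectors of Euclidean norm at most $r$ has $J\le r\sqrt{2\log(2N)}$ [15].

(ii) The Sudakov and Dudley inequalities [15] state that
$$
\log\mathcal N(\mathcal K,\varepsilon)\le C\,J(\mathcal K)^2/\varepsilon^2,\qquad J(\mathcal K)\le C\int_0^\infty\sqrt{\log\mathcal N(\mathcal K,\varepsilon)}\,d\varepsilon.
$$

(iii) Maurey's lemma [16]: let $2\le q<\infty$, let the vectors $y_j$ have norm at most $r$ in an $L_q$ space, and let $\|w\|_1\le\alpha$. Some average $w'$ of $k$ elements of $\{0,\pm\alpha\mathbf e_j\}$ satisfies $\|\sum_j(w_j-w_j')y_j\|\le C\alpha r\sqrt{q/k}$.

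(iv) We have $\mathbb E|\sum_{i=1}^N\epsilon_i|\ge\sqrt{N/2}$ [17].

**A pathwise comparison.** The Sudakov–Fernique inequality with offsets [18] says that the variable $\Delta$ below has nonpositive mean. We need an upper tail on the scale of the displacement. The proof uses the semicircular motion known from work on the Kneser–Poulsen problem [19], [20]. It averages along the arc as in the Maurey–Pisier proof of Gaussian concentration.

**Lemma B.1.** *Let $z_j,w_j\in\mathbb R^N$ and $c_j\in\mathbb R$ be finite families with $\|z_j-z_k\|_2\le\|w_j-w_k\|_2$ and $\|z_j-w_j\|_2\le\delta$ for all $j,k$. Put*
$$
\Delta=\max_j\{\langle\xi,z_j\rangle+c_j\}-\max_j\{\langle\xi,w_j\rangle+c_j\}.
$$
*Then $\mathbb Ee^{\lambda\Delta}\le e^{\pi^2\lambda^2\delta^2/8}$ for $\lambda\ge0$. In particular, $\mathbb P(\Delta>t\delta)\le e^{-t^2/5}$ for $t\ge0$.*

*Proof.* For $0\le s\le\pi$, define
$$
y_j(s)=\Big(\frac{z_j+w_j}2+\cos s\,\frac{z_j-w_j}2,\ \ \sin s\,\frac{z_j-w_j}2\Big)\in\mathbb R^{2N}.
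$$
Then $\|\dot y_j\|_2\le\delta/2$ and
$$
\|y_j-y_k\|_2^2=\frac{1+\cos s}2\|z_j-z_k\|_2^2+\frac{1-\cos s}2\|w_j-w_k\|_2^2.
$$
This is nondecreasing in $s$, so $\langle y_j-y_k,\dot y_j-\dot y_k\rangle\ge0$.

Extend $\xi$ to a standard Gaussian vector in $\mathbb R^{2N}$. Let $j(s,x)$ be the first index that maximizes $\langle x,y_j(s)\rangle+c_j$. Fix $s$ and put $A_j=\{x:j(s,x)=j\}$. If $x\in A_j$ and $x'\in A_k$ with $j\ne k$, the two maximality conditions give $\langle x-x',y_j-y_k\rangle>0$. The inequality is strict because of the tie-breaking rule. Hence
$$
\big\langle(x+\pi\lambda\dot y_j)-(x'+\pi\lambda\dot y_k),\ y_j-y_k\big\rangle>0,
$$
so the translates $A_j+\pi\lambda\dot y_j$ are disjoint. Their Gaussian measures sum to at most one. By a change of variables,
$$
1\ge\sum_j\mathbb E\Big[\mathbf 1_{A_j}(\xi)\,e^{-\pi\lambda\langle\xi,\dot y_j\rangle-\pi^2\lambda^2\|\dot y_j\|_2^2/2}\Big]\ge e^{-\pi^2\lambda^2\delta^2/8}\ \mathbb E\,e^{-\pi\lambda\langle\xi,\dot y_{j(s,\xi)}(s)\rangle}.
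$$

The function $s\mapsto\max_j\{\langle\xi,y_j(s)\rangle+c_j\}$ is Lipschitz. Wherever it is differentiable in $(0,\pi)$, its derivative equals that of any maximizing term. Thus $\Delta=-\int_0^\pi\langle\xi,\dot y_{j(s,\xi)}(s)\rangle\,ds$. Jensen's inequality for the measure $ds/\pi$ gives the moment bound. Chernoff's bound then gives the tail $e^{-2t^2/\pi^2}\le e^{-t^2/5}$. ∎

**A functional that pays for the thresholds.** A threshold can move a trace only by shrinking it. We therefore add a norm to the Gaussian process, so that the cost of selecting a threshold is covered by the norm that it removes. Shamir [12] uses a related accounting for compression errors.

Let $\psi(z)=\int_0^\infty N_z(s)^{1/2}\,ds$, where $N_z(s)=\#\{i:|z_i|>s\}$. This is the Lorentz norm $\sum_i(\sqrt i-\sqrt{i-1})z_i^*$, where $z^*$ is the decreasing rearrangement of $|z|$. It is monotone in $|z|$. Writing $|z|$ as the integral of the indicators of its level sets shows that $\psi(z)\ge\|z\|_2$. If $y$ is obtained from $z$ by soft-thresholding or clipping, splitting the integral at the threshold gives
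$$
\psi(z)=\psi(y)+\psi(z-y)\ge\psi(y)+\|z-y\|_2.\tag{18}
$$

For a nonempty bounded set $\mathcal K\subset\mathbb R^m$ and $\mu\ge0$, define
$$
\begin{aligned}
r(\mathcal K)&=\sup_{z\in\mathcal K}\max\{\|z\|_2,\ \sqrt m\,\|z\|_\infty/\chi\},\\
J_\mu(\mathcal K)&=\mathbb E\sup_{z\in\mathcal K}\{\langle\xi,z\rangle+\mu\psi(z)\},\\
\mathcal E_\mu(\mathcal K)&=J_\mu(\mathcal K)+4\mu\,r(\mathcal K).
\end{aligned}
$$
The functional $\mathcal E_\mu$ is nondecreasing in $\mu$, positively homogeneous, subadditive under Minkowski sums, and unchanged by taking convex hulls.

If $r(\{z\})\le1$, the Cauchy–Schwarz inequality gives
$$
\psi(z)\le1+\Big(\int_0^\infty2sN_z(s)\,ds\Big)^{1/2}\Big(\int_{1/\sqrt m}^{\chi/\sqrt m}\frac{ds}{2s}\Big)^{1/2}\le1+\sqrt{\log\chi}.
$$
Consequently, the symmetric convex hull $\mathcal K$ of $N$ vectors satisfies
$$
\mathcal E_\mu(\mathcal K)\le r(\mathcal K)\Big(\sqrt{2\log(2N)}+6\mu\sqrt{\log(e\chi)}\Big).\tag{19}
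$$

Write $\Phi_\Theta(\mathcal U,\mathcal V)=\{\Phi_\theta(u,v):u\in\mathcal U,\ v\in\mathcal V,\ \theta\in\Theta\}$. We omit $\Theta$ when all thresholds are allowed.

**Proposition B.2.** *Let $\mathcal U,\mathcal V\subset\mathbb R^m$ be nonempty and bounded. If $0<\varepsilon\le1$ and $\mu\ge6\sqrt{\log(e\chi/\varepsilon)}$, then*
$$
\mathcal E_\mu(\Phi(\mathcal U,\mathcal V))\le(1+2\varepsilon)\big(\mathcal E_\mu(\mathcal U)+\mathcal E_\mu(\mathcal V)\big).\tag{20}
$$
*If $\Theta$ is finite and $R=\sup_{\mathcal U}\|u\|_2+\sup_{\mathcal V}\|v\|_2$, then*
$$
J(\Phi_\Theta(\mathcal U,\mathcal V))\le J(\mathcal U)+J(\mathcal V)+5R\sqrt{\log|\Theta|}.\tag{21}
$$

*Proof.* By separability and monotone convergence, it suffices to bound the expected suprema over finite families of triples $(u,v,\theta)$. Write $z=\Phi_\theta(u,v)$.

For (21), fix $\theta$ and apply Lemma B.1 to the points $(z,0)$ and $(u,v)$, with zero offsets and $\delta=2R$. The resulting differences satisfy
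$$
\mathbb E\max_\theta\Delta_\theta\le\inf_{\lambda>0}\Big\{\frac{\log|\Theta|}\lambda+\frac{\pi^2R^2\lambda}2\Big\}\le5R\sqrt{\log|\Theta|}.
$$

For (20), put $r_1=r(\mathcal U)$ and $r_2=r(\mathcal V)$, and rescale so that $r_1+r_2=1$. Assume $r_2\le r_1$. In the other case, exchange the roles of $u$ and $v$ throughout. This is allowed because (18) covers both maps in Proposition A.1(4).

Let $y=\Phi_\theta(u,0)$ and $f=\|u-y\|_2\in[0,1]$. Since $|z-y|\le|v|$ element-wise, (18) yields
$$
\psi(z)\le\psi(u)+\psi(v)-f,\qquad\|z-u\|_2\le f+r_2.\tag{22}
$$

By Proposition A.1(3), we may assume $\|\theta\|_\infty\le\chi/\sqrt m$. Partition the triples into at most $8\chi^2\varepsilon^{-5}$ cells such that, in cell $j$,
$$
\|\theta-\theta_j\|_\infty\le\varepsilon^2/\sqrt m,\qquad f_j\le f\le f_j+\varepsilon,
$$
where $f_j\in[0,1]$. In cell $j$, compare the points $(z,0,0)\in\mathbb R^{2m+2}$ with
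$$
w=\Big((1+\varepsilon)u,\ (1+\varepsilon)v,\ \frac{2\sqrt m}\varepsilon(\theta-\theta_j)\Big).
$$
For two triples in this cell, Proposition A.1(2) gives
$$
\|z-z'\|_2^2\le(1+\varepsilon)\big(\|u-u'\|_2^2+\|v-v'\|_2^2\big)+(1+\varepsilon^{-1})m\|\theta-\theta'\|_2^2\le\|w-w'\|_2^2.
$$
The last block of $w$ has norm at most $3\varepsilon$. By (22),
$$
\|w-(z,0,0)\|_2\le\delta_j:=f_j+2r_2+5\varepsilon\le7.
$$

Apply Lemma B.1 in each cell, with offsets $\mu\psi(z)$ and one common Gaussian vector $(\xi,\xi',\xi'')$. Denote the differences by $\Delta_j$. Let $H_1=\sup_{\mathcal U}\{\langle\xi,u\rangle+\mu\psi(u)\}$ and $H_2=\sup_{\mathcal V}\{\langle\xi',v\rangle+\mu\psi(v)\}$. By (22), the maximum of $\langle\xi,z\rangle+\mu\psi(z)$ over cell $j$ is at most
$$
(1+\varepsilon)(H_1+H_2)+2\varepsilon\|\xi''\|_1+\Delta_j-\mu f_j.
$$
Here $\Delta_j-\mu f_j=(\Delta_j-\mu\delta_j)+\mu(2r_2+5\varepsilon)$. Since $\mu\ge6$,
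$$
\sum_j\mathbb E(\Delta_j-\mu\delta_j)_+\le\frac{8\chi^2}{\varepsilon^5}\cdot7\int_\mu^\infty e^{-t^2/5}dt\le\frac{24\chi^2}{\varepsilon^5}\Big(\frac\varepsilon{e\chi}\Big)^7\le\varepsilon.
$$
Take the maximum over the cells and then the expectation. As $\mathbb E\|\xi''\|_1\le2$, we obtain
$$
J_\mu(\Phi(\mathcal U,\mathcal V))\le(1+\varepsilon)\big(J_\mu(\mathcal U)+J_\mu(\mathcal V)\big)+2\mu r_2+6\mu\varepsilon.
$$

Finally, $|z|\le\max\{|u|,|v|\}$ implies $r(\Phi(\mathcal U,\mathcal V))\le(r_1^2+r_2^2)^{1/2}\le1-r_2/2$. Adding $4\mu$ times this inequality cancels the term $2\mu r_2$ and proves (20). ∎

## Appendix C. Proof of Theorem III.2

Let $\mathcal X_t$ be the symmetric convex hull of the rows of $\mathbf X_t$. For symmetric convex sets $\mathcal Y_0,\dots,\mathcal Y_d$, define $\mathcal S_t(\mathcal Y_0,\dots,\mathcal Y_d)=\mathcal K^{(d)}$ by
$$
\mathcal K^{(0)}=\mathcal Y_0,\qquad\mathcal K^{(l)}=\operatorname{conv}\Phi\big(\alpha_l\mathcal K^{(l-1)}+\beta_l\mathcal X_t,\ \gamma\mathcal Y_l\big).\tag{23}
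$$
These sets are symmetric because $\Phi_\theta$ is odd. Put $\mathcal K_0=\{s\mathbf 1:|s|\le B_0\}$ and $\mathcal K_t=\mathcal S_t(\mathcal K_{t-1},\dots,\mathcal K_{t-1})$. A weight row of $\ell_1$-norm at most $\alpha$ maps traces in a symmetric convex set $\mathcal K$ into $\alpha\mathcal K$. By induction, $\mathcal K_T$ contains all traces of $\mathcal F_{d,T}$.

For $t=T+1-s$, choose $\varepsilon_s=1/(8ds^2)$ and $\mu_s=6\sqrt{\log(e\chi/\varepsilon_s)}$. Applying (20) to the $d$ layers gives
$$
\mathcal E_{\mu_s}(\mathcal K_t)\le e^{1/(4s^2)}\big(\rho\,\mathcal E_{\mu_s}(\mathcal K_{t-1})+\Gamma\,\mathcal E_{\mu_s}(\mathcal X_t)\big).
$$
Since $\mu_s$ increases with $s$, these inequalities can be chained:
$$
J(\mathcal K_T)\le e^{\pi^2/24}\Big(\Gamma\sum_{s=1}^T\rho^{s-1}\mathcal E_{\mu_s}(\mathcal X_{T+1-s})+\rho^T\mathcal E_{\mu_T}(\mathcal K_0)\Big).
$$
We have $r(\mathcal X_t)\le\sqrt mB_{\mathbf x}$, $r(\mathcal K_0)\le\sqrt mB_0$ and $\mu_s\sqrt{\log(e\chi)}\le11\omega_s$. Now (9) follows from (19), inequality (i) and $\sqrt\pi\,e^{\pi^2/24}<3$.

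For fixed thresholds, use (21) with $|\Theta|=1$ in each layer. This gives $J(\mathcal K_t)\le\rho J(\mathcal K_{t-1})+\Gamma J(\mathcal X_t)$. Since $J(\mathcal K_0)=B_0\sqrt{2m/\pi}$, we obtain (10).

Each entry of $\mathbf{Dh}_T$ belongs to $\mathcal F_{d,T}$. The complexity of an average of losses is at most the average of their complexities. Composition with 1-Lipschitz scalar functions does not increase the complexity [14, Lemma 26.9]. Thus (7) implies (11). ∎

## Appendix D. Proof of Theorem III.3

**The computation tree.** We unroll (3) into a tree whose root has position $(T,d)$. A node $\nu$ at position $(t,l)$ has two children:

- a *main child* $\nu'$, with edge weight $\alpha_l$, at position $(t,l-1)$, or at $(t-1,d)$ if $l=1$;
- a *side child* $\nu''$, with edge weight $\gamma$, at position $(t-1,d)$.

Children at time $0$ are omitted. Let $w_\nu$ be the product of the edge weights from the root to $\nu$, and let $P_\nu=w_\nu\beta_l$. Over the full tree,
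$$
\sum_\nu P_\nu=\Gamma\sum_{s=1}^T\rho^{s-1}.
$$

Let $\mathcal T$ be a subtree that contains the root and has $N$ nodes, and let $k\ge1$ be an integer. From now on, children are taken within $\mathcal T$. Assign to the nodes amplitudes $\delta_\nu>0$ and disjoint sets of samples $I_\nu$, whose sizes $m_\nu$ are multiples of $k$. Let $\Omega_\nu$ be the union of $I_\nu$ and the sets of the subtree rooted at $\nu'$. Let $\delta_\nu^*$ be the largest amplitude in the subtree rooted at $\nu''$, or zero if there is no side child.

**Lemma D.1.** *Suppose that $n\ge N2^k$, $h\ge N2^k+N$, and*
$$
\delta_\nu\sqrt{m_\nu}+\delta_\nu^*\sqrt{|\Omega_\nu|}\le P_\nu B_{\mathbf x}\sqrt m\qquad(\nu\in\mathcal T).\tag{24}
$$
*Then there is a set $S$ with $\|\mathbf X_t\|_{2,\infty}\le\sqrt mB_{\mathbf x}$, and with entries bounded by $\max_\nu(\delta_\nu+\delta_\nu^*)/P_\nu$, for which*
$$
m\,\mathfrak R_S(\mathcal F_{d,T})\ge\sqrt{k/8}\,\sum_{\nu\in\mathcal T}\delta_\nu\sqrt{m_\nu}.
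$$
*This remains true under (4).*

*Proof.* Split each $I_\nu$ into $k$ equal parts. For each of the $2^k$ unions $A$ of these parts, reserve an input coordinate. Its trace at the time of $\nu$ is
$$
(\delta_\nu\mathbf 1_A+\delta_\nu^*\mathbf 1_{\Omega_\nu})/P_\nu.
$$
All other input entries are zero. By (24), the data satisfy the stated bounds.

Choose one union $A_\nu$ for each node. Give each node its own hidden index, also written $\nu$. If $\nu$ lies in layer $l$, set its parameters as follows:

- row $\nu$ of $\mathbf U_l$ reads the coordinate reserved for $A_\nu$, with weight $\beta_l$;
- row $\nu$ of $\mathbf W_l$ reads $\nu'$ with weight $\alpha_l$, if $\nu'$ exists;
- the thresholds are $a=0$ and $b=\delta_\nu^*/w_\nu$.

All remaining rows and thresholds are zero. The injective map $\nu\mapsto\nu''$ extends to a permutation of $\mathcal T$, and then by the identity to all hidden indices. Let $\mathbf G$ be $\gamma$ times the corresponding permutation matrix, so that row $\nu$ reads $\nu''$. Distinct nodes use distinct rows, so these choices respect the sharing of weights over time.

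Let $z_\nu$ be the trace of unit $\nu$ at the position of node $\nu$. We claim that
$$
w_\nu z_\nu=\sum_\iota\delta_\iota\mathbf 1_{A_\iota},
$$
where $\iota$ ranges over the subtree rooted at $\nu$. Argue by induction from the leaves, using $\Phi_{0,b}(u,v)=\operatorname{med}\{u-b,u+b,v\}$. The main input satisfies
$$
w_\nu u=w_{\nu'}z_{\nu'}+\delta_\nu\mathbf 1_{A_\nu}+\delta_\nu^*\mathbf 1_{\Omega_\nu},
$$
where the first term is omitted if $\nu'$ does not exist. If there is no side child, then $b=0$ and the output is $u$. Otherwise $w_\nu v=w_{\nu''}z_{\nu''}$. On $\Omega_\nu$ we have $v=0$ and $u\ge b$, so the output is $u-b$. Off $\Omega_\nu$ we have $u=0$ and $0\le v\le b$, so the output is $v$. This proves the claim.

The root therefore realizes $\sum_\nu\delta_\nu\mathbf 1_{A_\nu}$ for every choice of the unions. Select the parts on which the signs have a positive sum. By inequality (iv), node $\nu$ contributes at least $\delta_\nu\frac k2\sqrt{m_\nu/(2k)}$ in expectation, as required.

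It remains to realize (4). Let the reserved input coordinates be the first $N2^k$, and choose the hidden indices of $\mathcal T$ larger than $N2^k$. Take $c=1$. Let $\mathbf P$ have ones in its first $N2^k$ diagonal entries and zeros elsewhere. Then
$$
\mathbf Z_1=\mathbf U_1\mathbf P+\mathbf W_1\mathbf G^{-1},\qquad\mathbf Z_l=\mathbf U_l\mathbf P+\mathbf W_l\quad(l>1)
$$
reproduce our matrices, because the nonzero columns of $\mathbf W_l$ and $\mathbf W_1\mathbf G^{-1}$ are indexed by $\mathcal T$. The thresholds arise from $\lambda_1=0$, $\lambda_2=1$ and $\mathbf g_l=\mathbf b_l$. By continuity, requiring $\lambda_1$ and $\mathbf g_l$ to be strictly positive does not change the supremum. ∎

**Choice of the blocks.** Number the nodes $1,\dots,N$ recursively, listing first a node, then its main subtree, and then its side subtree. Fix an integer $R\ge1+(P_{\max}/P_{\min})^2$, and put $\Sigma=\sum_{j=1}^NR^j$. For $m\ge k\Sigma$, give the $j$-th node
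$$
m_\nu=k\Big\lfloor\frac m{k\Sigma}\Big\rfloor R^j,\qquad\delta_\nu=\frac{P_\nu B_{\mathbf x}}2\sqrt{\frac m{m_\nu}}.
$$
Every node $\iota$ in the side subtree of $\nu$ comes after all nodes that contribute to $\Omega_\nu$. Hence $|\Omega_\nu|\le m_\iota/(R-1)$. It follows that $\delta_\nu^*\sqrt{|\Omega_\nu|}\le\frac12P_{\min}B_{\mathbf x}\sqrt m$, so (24) holds. Lemma D.1 gives
$$
\mathfrak R_S(\mathcal F_{d,T})\ge B_{\mathbf x}\sqrt{\frac k{32m}}\sum_{\nu\in\mathcal T}P_\nu.\tag{25}
$$
Since $m/m_\nu\le2\Sigma$, condition (8) holds with $\chi=\sqrt{2\Sigma}\,P_{\max}/P_{\min}$.

Now take the full tree and $k=\lfloor\log_2(n/(2N))\rfloor$. The size conditions of the lemma hold for $h\ge n$. For large $n$ we have $\log(2n)\le k\le\log_2n$, and (25) gives (12). ∎

## Appendix E. Proof of Theorem III.4

In this appendix, $C$ depends only on $d,\alpha_l,\beta_l,\gamma$ and may change from line to line.

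**Counting routes.** We use the stopping rule familiar from self-similar sets. For a finite word $\mathsf j$ over $\{0,\dots,d\}$, let $\kappa_{\mathsf j}$ be the product of the gains of its letters. For $0<\tau\le1$, the set $\mathcal H_\tau=\{\mathsf j:\kappa_{\mathsf j}\ge\tau\}$ is finite and closed under taking prefixes. Let $\partial\mathcal H_\tau$ consist of the one-letter extensions that leave this set.

The boundary has $d|\mathcal H_\tau|+1$ elements, with weights in $[\kappa_{\min}\tau,\tau)$. Replacing a word by its $d+1$ extensions preserves the sum of the $p$-th powers of the weights. Therefore
$$
\sum_{\partial\mathcal H_\tau}\kappa_{\mathsf j}^p=1,\qquad\tau^{-p}\le d|\mathcal H_\tau|+1\le(\kappa_{\min}\tau)^{-p}.\tag{26}
$$
Since $p>1$, it follows that
$$
\sum_{\mathcal H_\tau\cup\partial\mathcal H_\tau}\kappa_{\mathsf j}\le\tau\big(|\mathcal H_\tau|+|\partial\mathcal H_\tau|\big)+\int_\tau^1|\mathcal H_s|\,ds\le C\tau^{1-p}.\tag{27}
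$$

**Proof of (ii).** A word $\mathsf j$ corresponds to a chain of $d$ nodes at time $T-|\mathsf j|$ in the computation tree, with weights $\kappa_{\mathsf j}\Lambda_l$. Take $\tau=(n/3)^{-1/p}/\kappa_{\min}$, which is at most one for $n\ge C$. The words of $\mathcal H_\tau$ have length $O(\log n)$, so their chains form a subtree $\mathcal T$ when $T\ge C\log n$.

By (26), $n/C\le N\le n/3$. Every node has $P_\nu\ge\tau/C$. For large $m$, (25) with $k=1$ gives (14).

If $p\le2$ and $m\ge n$, take instead $k=1$, $m_\nu=\lfloor m/N\rfloor$ and $\delta_\nu=c_0\tau B_{\mathbf x}\sqrt N$. By (26), the subtree rooted at a node in the chain of $\mathsf j$ has at most
$$
d|\mathcal H_{\tau/\kappa_{\mathsf j}}|\le C(\kappa_{\mathsf j}/\tau)^p\le C(\kappa_{\mathsf j}/\tau)^2
$$
nodes. The left side of (24) is thus at most $Cc_0\kappa_{\mathsf j}B_{\mathbf x}\sqrt m$, so (24) holds for a small constant $c_0$. Lemma D.1 gives $\mathfrak R_S\ge c_0\tau NB_{\mathbf x}/(4\sqrt m)$, which again implies (14).

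**Proof of (i).** By homogeneity, assume $\sqrt mB_{\mathbf x}=1$. Let $\mathcal A$ be the set of traces of the first coordinate of $\mathbf h_T$. Permuting the units and negating the matrices $\mathbf U_l$ shows that $\operatorname{conv}\mathcal A$ contains all traces of $\mathcal F_{d,T}$.

Fix $\varepsilon>0$, and put $L=\log(2h/\min\{\varepsilon,1\})$. We will show that
$$
\log\mathcal N(\mathcal A,4\varepsilon)\le C\min\big\{h^2L^2,\ h^{2-2/p}L^7\varepsilon^{-2}\big\}.\tag{28}
$$

*Step 1: shortening the horizon.* By (17),
$$
\|\mathbf h_{t,i}\|_\infty\le\|\boldsymbol\kappa\|_\infty\|\mathbf h_{t-1,i}\|_\infty+\Gamma\|\mathbf x_{t,i}\|_\infty.
$$
Since $\sum_i\|\mathbf x_{t,i}\|_\infty^2\le n$, the vector $(\|\mathbf h_{t,i}\|_\infty)_i$ has Euclidean norm at most $C\sqrt n$. Resetting the state to zero at time $T-H$ therefore changes the output trace by at most $C\|\boldsymbol\kappa\|_\infty^H\sqrt n$. At the cost of an error $\varepsilon$, we may assume $T\le CL$.

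Put $M_i=C\max_t\|\mathbf x_{t,i}\|_\infty$, with $C$ so large that $M_i$ bounds the inputs and the quantity $|u|+|v|$ of every unit on sample $i$. Then $\|M\|_2^2\le ChL$. We discard the samples with $M_i=0$, on which all traces vanish.

*Step 2: rounding the thresholds.* The function $F(s)=\sum_i\min\{s,M_i\}^2$ is continuous and nondecreasing on $[0,\infty)$, with range $[0,\|M\|_2^2]$. Form a grid from the first points at which $F$ reaches $0,\varepsilon_0^2,2\varepsilon_0^2,\dots$. If $s$ is rounded down to the grid point $s'$, then
$$
\sum_i\big(\min\{s,M_i\}-\min\{s',M_i\}\big)^2\le F(s)-F(s')\le\varepsilon_0^2.
$$
Round $\sigma$ and $|\zeta|$ in this way, keeping the sign of $\zeta$. This preserves $|\zeta|\le\sigma$. By Proposition A.1(2)–(3), it changes the trace of a unit with given inputs by at most $2\varepsilon_0$. By (17), the output changes by at most $C^T\varepsilon_0$.

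Take $\varepsilon_0=C^{-T}\varepsilon$. At the cost of a second error $\varepsilon$, all thresholds lie in one set $\Theta$ with $\log|\Theta|\le CL$.

*Step 3: covering the states.* Put $q=\max\{p,2\}$ and $r=\|M\|_2^{1-2/q}$, and define
$$
\|z\|_{(q)}=r\Big(\sum_i|z_i|^qM_i^{2-q}\Big)^{1/q}.
$$
Hölder's inequality gives $\|z\|_2\le\|z\|_{(q)}$. Each input trace has $\|\cdot\|_{(q)}\le r$. Since $\|\boldsymbol\kappa\|_q\le1$, (17) bounds all hidden traces by $CLr$ in this norm. The bound persists if the weights, subject to (5), vary with the time and the layer.

We now sparsify layer by layer, as in [21]. At each time, layer and unit, replace the rows of $\mathbf W_l$, $\mathbf U_l$ and $\mathbf G$ by the $k$-term averages from Maurey's lemma. The lemma is applied to the input traces and to the traces already computed by the sparsified network. Each replacement adds an error of at most $CLr/\sqrt k$. By (17), all state traces are approximated within $CL^2r/\sqrt k$.

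There are $3dhT$ rows, each with at most $\min\{(2h+1)^k,(2k+1)^h\}$ possible values, and there are $dh$ threshold pairs. For $\eta\ge\varepsilon$, choose $k=\lceil CL^4r^2/\eta^2\rceil$. If the quantity inside the ceiling is less than one, use the zero network instead. We obtain a family of state sequences whose log-cardinality is at most
$$
ChL^2\min\{h,\ L^4r^2/\eta^2\}.\tag{29}
$$
For every network, one member approximates all coordinate traces of all states within Euclidean distance $\eta$.

Taking $\eta=\varepsilon$ proves the first bound in (28). When $p\ge2$ it also proves the second, because $r^2\le Ch^{1-2/p}L$.

*Step 4: the case $p<2$.* Now $r=1$ and $\|\boldsymbol\kappa\|_2<1$. Set $\tau=h^{-1/p}$ and $\eta=\varepsilon\tau^{p/2-1}$. Then (29) is at most $Ch^{2-2/p}L^6/\varepsilon^2$. Extend all inputs and states by zero to $t\le0$.

Fix a member of the family from Step 3. For $\mathsf j\in\partial\mathcal H_\tau$, let $\mathcal Y_{\mathsf j}$ be the symmetric convex hull of its $h$ state traces at time $T-|\mathsf j|$. For $\mathsf j\in\mathcal H_\tau$, define recursively
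$$
\mathcal Y_{\mathsf j}=\mathcal S_{T-|\mathsf j|}(\mathcal Y_{\mathsf j0},\dots,\mathcal Y_{\mathsf jd}),
$$
with the thresholds in (23) restricted to $\Theta$.

Consider a network approximated by this member. Let $e_{\mathsf j}$ be the largest Euclidean distance from a coordinate trace of its state $\mathbf h_{T-|\mathsf j|}$ to $\mathcal Y_{\mathsf j}$. On the boundary, $e_{\mathsf j}\le\eta$. On $\mathcal H_\tau$, (17) gives $e_{\mathsf j}^2\le\sum_l\kappa_l^2e_{\mathsf jl}^2$. For the empty word, (26) yields
$$
e_\emptyset^2\le\eta^2\sum_{\partial\mathcal H_\tau}\kappa_{\mathsf j}^2\le\eta^2\tau^{2-p}=\varepsilon^2.
$$

By (17), every $\mathcal Y_{\mathsf j}$ has Euclidean radius at most $\Gamma/(1-\|\boldsymbol\kappa\|_2)$, and the intermediate sets in (23) have radius at most $C$. On the boundary, $J(\mathcal Y_{\mathsf j})\le C\sqrt L$. On $\mathcal H_\tau$, (21) gives
$$
J(\mathcal Y_{\mathsf j})\le\sum_{l=0}^d\kappa_lJ(\mathcal Y_{\mathsf jl})+C\sqrt L.
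$$
By (27), $J(\mathcal Y_\emptyset)\le C\sqrt L\,\tau^{1-p}=C\sqrt L\,h^{1-1/p}$. Sudakov's inequality then gives
$$
\log\mathcal N(\mathcal Y_\emptyset,\varepsilon)\le CLh^{2-2/p}/\varepsilon^2.
$$
The union of these covers over the family from Step 3 proves (28).

*Step 5: integration.* By Step 1, $\mathcal A$ has Euclidean radius at most $C\sqrt h$. In Dudley's integral, use the first bound in (28) for $\varepsilon\le1/h$ and the second for larger $\varepsilon$. This gives
$$
m\,\mathfrak R_S(\mathcal F_{d,T})\le C\int_0^{1/h}h\log\frac{2h}\varepsilon\,d\varepsilon+Ch^{1-1/p}\log^{7/2}(2h)\int_{1/h}^{C\sqrt h}\frac{d\varepsilon}\varepsilon\le Ch^{1-1/p}\log^5(2h).
$$
Restoring the factor $\sqrt mB_{\mathbf x}$ proves (13). ∎
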